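# Optimal estimation of a periodic regression function and its derivatives when several responses share an error in the variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodic errors-in-variables model $Y=f(Z)+\xi$, $X=Z+W$, with uniform design, when each of $n$ draws of $W$ is shared by a fixed number $m\ge2$ of observations. The noise $\xi$ is centered with finite variance. The Fourier coefficients of $f$ are assumed to be of exact order $k^{-s-1/2}$, $s>1$, in an averaged sense that covers almost every Gaussian series of smoothness $s$. We construct an estimator that knows neither $s$ nor the law of $W$. If the first few Fourier coefficients of this law are nonzero and its location is normalized, the mean integrated squared error for $f^{(d)}$, $d<s$, is $O(n^{-2(s-d)/(4s+3)})$. For Gaussian $W$ and $\xi$ this rate is optimal, even when whole noisy curves are observed, whereas $m=1$ allows only logarithmic rates. For ordinary smooth errors we find the exact rates: there are three regimes when the error law is known and two when it is not.

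## 1 Introduction

We observe $n$ independent clusters. Cluster $t$ consists of $m$ pairs $(Y_{t,a},X_{t,a})$ with

$$Y_{t,a}=f(Z_{t,a})+\xi_{t,a},\qquad X_{t,a}=Z_{t,a}+W_t \pmod 1,\qquad a=1,\dots,m.\tag{1.1}$$

The function $f$ is unknown and 1-periodic. The $X_{t,a}$ are uniform on $[0,1]$, and all the $X_{t,a}$, $W_t$, $\xi_{t,a}$ are independent. The $Z_{t,a}$ and $W_t$ are not observed. The aim is to estimate $f$ and its derivatives $f^{(d)}$.

One error $W_t$ affects a whole cluster. This happens when a rhythm is sampled a few times in each subject and the subject's clock has an unknown offset. Shared errors are also familiar in dosimetry [17]. Since $m$ is fixed, the $W_t$ cannot be estimated consistently.

The case $m=1$ is the model of Chesneau [6]. There the density $g$ of $W$ is known and ordinary smooth of order $\delta$, and $\xi$ has two moments. For $f$ of smoothness $s$, a wavelet estimator attains, up to a logarithm, the deconvolution rate $n^{-2(s-d)/(2s+2\delta+1)}$ under the mean integrated squared error (MISE). For Gaussian errors, deconvolution rates are logarithmic [7, 10].

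At the other extreme, a whole shifted curve is observed in each cluster. Bigot and Gadat [4] showed that the minimax rate over Besov balls is then still the deconvolution rate. With unknown $g$, Bontemps and Gadat [5] obtained logarithmic rates for $f$. These are worst cases over classes that allow long gaps in the spectrum. Without gaps, more is possible. See [1, 3, 9, 16] for finite-dimensional signals, and [2] for upper bounds with whole curves under Fourier decay conditions. We know of no matching upper and lower bounds for gap-free functions of finite smoothness.

We obtain such bounds for the classes of Section 3, with $s>1$, and we show that two points per curve suffice. For every fixed $m\ge2$, and for whole curves, the optimal MISE is of order $n^{-2(s-d)/\nu}$, with $\nu$ as follows.

| | $1<\delta\le s+\frac12$ | $s+\frac12<\delta<s+\frac32$ | $\delta\ge s+\frac32$, or Gaussian $W$ |
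|---|---|---|---|
| $g$ known | $2s+2\delta+1$ | $3s+\delta+\frac32$ | $4s+3$ |
| $g$ unknown | $2s+2\delta+2$ | $4s+3$ | $4s+3$ |

The upper bounds need only two moments of $\xi$. The lower bounds are proved for Gaussian $\xi$ and hold for each admissible power spectrum separately. In the first two columns of the second row, they use a density $g$ bounded away from zero. Thus a second response caps the cost of the measurement error, however smooth that error is.

Several ideas are borrowed. Recovering phases from products of neighboring Fourier coefficients goes back to Knox and Thompson [12]; see [15] for triple products and [11] for banded rank-one matrices. One of our recursions is a discrete form of Kotlarski's identity [13, 14]. The truncation of observations follows [6, 8], and our $\chi^2$ inequality is a variant of the one in [3]. The new ingredients are a block recursion whose errors add up like a random walk, its combination with deconvolution on windows, and lower bounds obtained by twisting the phases slowly.

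Sections 2 and 3 give the assumptions and the function classes. Section 4 defines the estimators, Section 5 states the results, and Section 6 contains the proofs.

## 2 Assumptions and notations

Put $e_k(x)=e^{2\mathrm i\pi kx}$, $f_k=\int_0^1fe_{-k}$ and $g_k=\mathbb E\,e_{-k}(W_1)$. The $W_t$ are i.i.d. The $\xi_{t,a}$ are i.i.d. with mean zero and variance at most $\sigma^2$.

An integer $b\ge1$, the block length, is fixed throughout. The basic condition on the error is

$$g_1>0,\qquad |g_k|\ge c_0>0\quad\text{for }1\le k\le 2b-1.\tag{2.1}$$

The requirement $g_1>0$ fixes the location of $W$, which is otherwise confounded with a translation of $f$. A centered Gaussian error satisfies (2.1). The ordinary smooth case is

$$c_g(1+|k|)^{-\delta}\le|g_k|\le C_g(1+|k|)^{-\delta},\qquad k\in\mathbb Z,\quad\delta>1.\tag{2.2}$$

We set

$$\nu_0=\min\{2s+2\delta+1,\ 3s+\delta+\tfrac32,\ 4s+3\},\qquad \nu_1=\min\{2s+2\delta+2,\ 4s+3\}.$$

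We write $m=\infty$ for the shifted curves model

$$dY_t(x)=f(x-W_t)\,dx+\sigma\,dB_t(x),\qquad x\in[0,1],$$

where the $B_t$ are independent Brownian motions and $\sigma>0$ is known.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or of the entries of a matrix, and $^*$ the conjugate transpose. We put $\operatorname{sgn}x=x/|x|$, with $\operatorname{sgn}0$ a fixed unit vector. Any other quotient with a zero denominator is set to zero.

## 3 Fourier blocks and function classes

### 3.1 Fourier blocks

For $i\ge1$, let

$$I_i=\{b(i-1)+1,\dots,bi\},\qquad \mathbf f_i=(f_k)_{k\in I_i},\qquad v_i=|\mathbf f_i|,\qquad \omega_i=\operatorname{sgn}\mathbf f_i.$$

### 3.2 Functions of exact smoothness $s$

Let $s>1$, $M>0$ and $u_i=i^{s+1/2}v_i$. The class $\mathcal F=\mathcal F(s,b,M)$ consists of the real functions with $|f_0|\le M$, $|f_k|\ge1/M$ for $1\le k\le2b-1$, and

$$\frac1N\sum_{i\le N}\big(u_i^4+u_i^{-4}\big)\le M\qquad\text{for all }N\ge1.\tag{3.1}$$

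It lies in a ball of the Besov space $B^s_{2,\infty}$, and it puts no restriction on the phases. Each of the following functions belongs to $\mathcal F$ for some $M$.

- Any $f$ with $|f_k|\asymp k^{-s-1/2}$, such as $|\sin\pi x|^{s-1/2}$ when $s-\frac12$ is not an even integer.
- For $b=3$, almost every series $\sum_{k\ge1}k^{-s-1/2}(\eta_k\cos2\pi kx+\eta_k'\sin2\pi kx)$ with independent standard Gaussian coefficients. Indeed, the $u_i^2$ are comparable to independent $\chi^2_6$ variables. These have finite moments of orders $\pm2$, so the strong law gives (3.1).

Dyadic summation and the Cauchy–Schwarz inequality give, for $x>0$, $N\ge1$, $0\le d<s$ and $\nu>2s$,

$$\sum_{i\ge x}i^{2d}v_i^2\le Cx^{2d-2s},\quad \sum_{i\ge x}v_i^4\le Cx^{-4s-1},\quad \sum_{i\le N}v_i^{-4}\le CN^{4s+3},\quad \sum_{i\le N}v_i^{-2}\le CN^{2s+2},\tag{3.2}$$

$$\sum_{i\ge1}i^{2d}v_i^2\min(1,i^\nu/n)\le Cn^{-2(s-d)/\nu}.\tag{3.3}$$

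In particular $\sum_k|f_k|\le C$ and $\sum_kk^2|f_k|^2\le C$. By Hölder's inequality, $|S|\le(\sum_Su_i^2)^{2/3}(\sum_Su_i^{-4})^{1/3}$ for any set $S$ of indices. Hence

$$\sum_{i\in S}v_i^2\ge cK^{-2s}\qquad\text{if }S\subset[1,3K]\text{ and }|S|\ge K/8.\tag{3.4}$$

## 4 Estimators

**Moment estimators.** For finite $m$, put $U^{(a)}_{t,k}=Y_{t,a}e_{-k}(X_{t,a})$. For $m=\infty$, generate independent Brownian motions $B_{t,1},B_{t,2},B_{t,3}$ with average $\bar B_t$. The three curves $Y_t+\sqrt3\sigma(B_{t,a}-\bar B_t)$ have independent noises, and we let $U^{(a)}_{t,k}$ be the integral of $e_{-k}$ against the $a$-th one. Define

$$\hat B_k=\frac1n\sum_tU^{(1)}_{t,k},\qquad \hat A_{k,l}=\frac1n\sum_tU^{(1)}_{t,k}\overline{U^{(2)}_{t,l}}.$$

Their expectations are

$$B_k=f_kg_k,\qquad A_{k,l}=f_k\bar f_l\,g_{k-l}.\tag{4.1}$$

Near the diagonal, $A_{k,l}$ involves high frequencies of $f$ but only low frequencies of $g$.

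Let $\check B_k$ and $\check A_{k,l}$ be the same averages, with the summands of modulus larger than $\sqrt n$ replaced by zero. Put

$$D_i=\sum_{k\in I_i}\operatorname{Re}\check A_{k,k},\qquad \check{\mathbf B}_i=(\check B_k)_{k\in I_i},\qquad \lambda=\frac{(\ln n)^2}{\sqrt n}.$$

For $1\le k\le2b-1$ we use the pilot estimators

$$\tilde f_k=|\hat A_{k,k}|^{1/2}\operatorname{sgn}\Big(\hat B_1\prod_{l=2}^k\hat A_{l,l-1}\Big),\qquad \tilde g_k=\hat B_k/\tilde f_k.$$

Each estimator below is specified by its blocks $\hat{\mathbf f}_i$, the unspecified blocks being zero. We set $\hat f=\hat B_0+2\operatorname{Re}\sum_{k\ge1}\hat f_ke_k$ and estimate $f^{(d)}$ by $\hat f^{(d)}$.

**Product estimator $\hat f^P$.** Start from $x_1=(\tilde f_1,\dots,\tilde f_b)$ and multiply by $b\times b$ matrices:

$$x_{i+1}=\big(\hat A_{k,l}/\tilde g_{k-l}\big)_{k\in I_{i+1},\,l\in I_i}\;x_i.\tag{4.2}$$

For $i\le n$, set $\hat v_i=D_i^{1/2}\mathbf 1_{\{D_i\ge2\lambda\}}$ and $\hat{\mathbf f}_i=\hat v_i\operatorname{sgn}x_i$. This estimator depends only on $b$ when $m$ is finite.

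**Ratio estimator $\hat f^R$.** Start from the same $x_1$. For $k\in I_{i+1}$, set

$$\hat g_k=\frac1{|x_i|^2}\sum_{l\in I_i}\frac{\hat A_{l,l-k}}{\tilde f_{k-l}}\,\bar x_{i,l},\qquad x_{i+1,k}=\hat B_k/\hat g_k.\tag{4.3}$$

For $i\le n$, let $\hat{\mathbf f}_i$ be the projection of $x_i$ on the centered ball of radius

$$\tau_i=c_g^{-1}(1+bi)^\delta\big(|\check{\mathbf B}_i|-\lambda\big)_+.$$

This estimator uses $\delta$ and $c_g$, but neither $g$ nor $s$.

**Window estimator $\hat f^W$.** Here $g$ and $s$ are known. Let $K$ be the largest power of two not exceeding $n^{1/\nu_0}$.

If $\delta\le s+\frac12$, take the linear estimator $\hat{\mathbf f}_i=(\hat B_k/g_k)_{k\in I_i}$ for $i<K$.

If $s+\frac12<\delta<s+\frac32$, let $\ell$ be the largest power of two not exceeding $K^{\delta-s-1/2}$. For $N=1,2,4,\dots,K/2$, cut the range $N\le i<2N$ into windows of $\min(N,\ell)$ consecutive indices. In a window $H$ with first index $i_0$, proceed in two steps.

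1. Use the first half of the clusters. Let $x_{i_0}$ be a column of largest norm of $(\hat A_{k,l}/g_{k-l})_{k,l\in I_{i_0}}$. Run (4.2) through $H$ with $g$ in place of $\tilde g$. Form the vector
$$z_H=\Big(\big|\textstyle\sum_{k\in I_i}\hat A_{k,k}\big|^{1/2}\operatorname{sgn}x_i\Big)_{i\in H}.$$
2. Use the second half. Let $(\hat{\mathbf f}_i)_{i\in H}$ be the orthogonal projection of $(\hat B_k/g_k)_{k\in I_i,\,i\in H}$ on $\mathbb Cz_H$.

## 5 Results

Throughout, $s>1$, $d$ is an integer with $0\le d<s$, and $\|\cdot\|_2$ is the norm of $\mathbb L^2([0,1])$.

**Theorem 5.1.** *Let $2\le m\le\infty$ and assume (2.1). Then*

$$\sup_{f\in\mathcal F}\mathbb E\big\|(\hat f^P)^{(d)}-f^{(d)}\big\|_2^2\le Cn^{-2(s-d)/(4s+3)}.$$

Nothing is assumed on $g_k$ for $k\ge2b$, and adaptation to $s$ costs no logarithm. The exponent has a simple meaning. Step $i$ of (4.2) makes a phase error of variance about $i^{4s+2}/n$. These errors add up like a random walk, so the phase is lost near $i=n^{1/(4s+3)}$.

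**Theorem 5.2.** *Let $2\le m\le\infty$ and assume (2.1) and (2.2).*

*(a) If $\delta<s+\frac32$, then* $\ \sup_{f\in\mathcal F}\mathbb E\|(\hat f^W)^{(d)}-f^{(d)}\|_2^2\le Cn^{-2(s-d)/\nu_0}$.

*(b) For every $\delta>1$,* $\ \sup_{f\in\mathcal F}\mathbb E\|(\hat f^R)^{(d)}-f^{(d)}\|_2^2\le Cn^{-2(s-d)/(2s+2\delta+2)}$.

Together, Theorems 5.1 and 5.2 give the exponent $\nu_0$ for known $g$ and $\nu_1$ for unknown $g$. In the middle regime, $\hat f^W$ is faster than both deconvolution and the bound for $\hat f^P$.

For $f^\circ\in\mathcal F$, let $\mathcal O(f^\circ)\subset\mathcal F$ be the set of real functions with the same mean and the same moduli $|f_k|$ as $f^\circ$.

**Theorem 5.3.** *Let $1\le m\le\infty$, let the noise be Gaussian with variance $\sigma^2>0$, and assume the upper inequality in (2.2). Fix $f^\circ\in\mathcal F$. There is $c>0$ such that the following holds for all large $n$.*

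*(a) Every estimator $T$, even one that knows $g$, $\sigma$ and the moduli, satisfies*

$$\sup_{f\in\mathcal O(f^\circ)}\mathbb E_{f,g}\|T-f^{(d)}\|_2^2\ge cn^{-2(s-d)/\nu_0}.$$

*The bound also holds for the average over independent uniform phases.*

*(b) If $g$ is bounded away from zero, there is a density $g'$, depending on $n$, with $g_1'=g_1$ and $|g_k'|=|g_k|$ for all $k$, such that every estimator satisfies*

$$\max_{h\in\{g,g'\}}\ \sup_{f\in\mathcal O(f^\circ)}\mathbb E_{f,h}\|T-f^{(d)}\|_2^2\ge cn^{-2(s-d)/\nu_1}.$$

For Gaussian $W$, part (a) applies with $\delta=s+\frac32$. So neither knowing $g$ nor observing whole curves improves the rate of Theorem 5.1. The second response, on the other hand, is indispensable.

**Theorem 5.4.** *Let $m=1$, let the noise be Gaussian with variance $\sigma^2>0$, and suppose that $|g_k|\le Ce^{-c|k|}$. For every $f^\circ\in\mathcal F$, every estimator $T$ and all large $n$,*

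$$\sup_{f\in\mathcal O(f^\circ)}\mathbb E\|T-f^{(d)}\|_2^2\ge c'(\ln n)^{-6(s-d)}.$$

A third response removes all conditions on the error, provided that $f$ is sought up to translation. Let $f^\flat$ be the translate of $f$ whose coefficient of index 1 is positive.

**Corollary 5.5.** *Let $3\le m\le\infty$. A version of $\hat f^P$ estimates $(f^\flat)^{(d)}$ with MISE at most $Cn^{-2(s-d)/(4s+3)}$, uniformly over $\mathcal F$ and over all laws of $W$. For Gaussian noise this rate is optimal whenever $|g_k|=O(|k|^{-s-3/2})$, in particular for uniform $W$.*

**Conclusion and perspectives.** For functions of exact smoothness $s>1$, two responses per error give the same rates as a whole noisy curve. Under Gaussian errors, they turn a logarithmic rate into a polynomial one. The results concern $\mathcal F$ rather than a full Besov ball, and by [4] some restriction of this kind is needed. We leave open:

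- the rates for $s\le1$, since our lower bound uses $\sum k^2|f_k|^2<\infty$;
- the rates when $m$ grows with $n$;
- full adaptation, since $\hat f^W$ and the choice among the three estimators depend on $s$.

## 6 Proofs

The constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $s,d,b,M,\sigma,m$ and the constants in the assumptions on $g$. We may suppose that $n$ is large.

### 6.1 Auxiliary results

**Proposition 6.1.** *Let $f\in\mathcal F$.*

*(i) For finitely supported arrays $c$,*

$$\mathbb E\Big|\sum_kc_k(\hat B_k-B_k)\Big|^2\le\frac Cn\sum_k|c_k|^2,\qquad \mathbb E\Big|\sum_{k,l}c_{k,l}(\hat A_{k,l}-A_{k,l})\Big|^2\le\frac Cn\sum_{k,l}|c_{k,l}|^2.$$

*(ii) Let $\Omega$ be the event that $|D_i-v_i^2|\le\lambda$ and $|\check{\mathbf B}_i-(B_k)_{k\in I_i}|\le\lambda$ for all $i\le n$. Then $\mathbb P(\Omega^c)\le e^{-c(\ln n)^2}$.*

*(iii) Under (2.1), there is $\zeta\ge0$ with $\mathbb E\zeta^2\le C/n$ such that, on $\{\zeta\le c\}$, we have $\tilde f_k=f_k(1+O(\zeta))$ and $\tilde g_k=g_k(1+O(\zeta))$ for $1\le k\le2b-1$.*

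**Proof of Proposition 6.1.** Given $W_t$, the sequences $U^{(a)}_t$ are independent, and $U^{(a)}_{t,k}$ has mean $f_ke_{-k}(W_t)$. This proves (4.1). Parseval's identity gives

$$\mathbb E\Big(\Big|\sum_kc_kU^{(a)}_{t,k}\Big|^2\,\Big|\,W_t\Big)\le(\|f\|_\infty^2+3\sigma^2)\sum_k|c_k|^2.$$

Applying this to one factor at a time gives the same kind of bound for products of two or three sequences. Part (i) follows because the clusters are independent.

Each summand has a bounded second moment, so truncation changes its mean by $O(n^{-1/2})$. Bernstein's inequality, applied to the real and imaginary parts, bounds the probability of a deviation of order $\lambda$ by $4\exp\{-cn\lambda^2/(1+\sqrt n\lambda)\}$. A union bound proves (ii).

For (iii), let $\zeta$ be the sum of the absolute errors of the finitely many averages that enter the pilot estimators. Their expectations are bounded away from zero. Since $g_1>0$, the pilot formulas return $f_k$ and $g_k$ at these expectations, and they are Lipschitz nearby. ∎

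The next statement is deterministic. It shows that only the sum of the first-order errors matters, and not the sum of their moduli.

**Proposition 6.2.** *Let $C_0\ge1$. Let $\omega_1,\dots,\omega_N$ be unit vectors, let $\zeta,\varepsilon_0,\dots,\varepsilon_{N-1}\ge0$, and let $L_1,\dots,L_{N-1}$ be vectors with $|L_i|\le\varepsilon_i$. Suppose that $y_1,\dots,y_N$ satisfy the following.*

- *If $\max(\varepsilon_0,\zeta)\le1/C_0$, then $|y_1-\omega_1|\le C_0(\varepsilon_0+\zeta)$.*
- *If $y_i=\alpha(\omega_i+\beta)$ with $\alpha\ne0$, $\omega_i^*\beta=0$ and $\max(|\beta|,\varepsilon_i,\zeta)\le1/C_0$, then*

$$y_{i+1}=\alpha(\omega_{i+1}+L_i+R_i),\qquad |R_i|\le C_0(\varepsilon_i^2+|\beta|^2+\zeta).\tag{6.1}$$

*Then, with $C$ depending only on $C_0$,*

$$\min\big(1,|y_N-\omega_N|^2\big)\le C\Lambda,\qquad \Lambda=\Big|\sum_{i=1}^{N-1}\omega_{i+1}^*L_i\Big|^2+\sum_{i=0}^{N-1}\varepsilon_i^2+N^2\zeta^2.$$

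**Proof of Proposition 6.2.** We may assume that $\Lambda$ is smaller than a constant of our choice. We show by induction that $y_i=\alpha_i(\omega_i+\beta_i)$ with $\alpha_i\neq0$, $\omega_i^*\beta_i=0$ and $|\beta_i|\le1/(4C_0)$.

At the start, $|\alpha_1-1|+|\beta_1|\le C(\varepsilon_0+\zeta)$. Put $z_i=\omega_{i+1}^*(L_i+R_i)$. By (6.1) we have $|z_i|\le1/2$, $\alpha_{i+1}=\alpha_i(1+z_i)$ and

$$|\beta_{i+1}|\le2(|L_i|+|R_i|)\le C(\varepsilon_i+\zeta)+|\beta_i|/2.$$

This closes the induction. It also gives $\sum_i|\beta_i|^2\le C\sum_i\varepsilon_i^2+CN\zeta^2\le C\Lambda$. Therefore

$$\sum_i\ln(1+z_i)=\sum_i\omega_{i+1}^*L_i+O\Big(\sum_i\varepsilon_i^2+\sum_i|\beta_i|^2+N\zeta\Big)=O(\sqrt\Lambda).$$

Hence $|\alpha_N-1|+|\beta_N|\le C\sqrt\Lambda$. ∎

We turn to the tools for the lower bounds.

**Proposition 6.3.** *Let the noise be Gaussian, let $f,f'$ be bounded by a constant, and let $W,W'$ be two errors. For $z\in[0,1]^p$, put*

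$$\Delta_p(z)=\mathbb E\prod_{a=1}^pf(z_a-W)-\mathbb E\prod_{a=1}^pf'(z_a-W').$$

*The $\chi^2$ divergence between the two laws of one cluster is at most*

$$\sum_{p\ge1}\frac{C^p}{p!}\int|\Delta_p|^2\,d\mu_p.$$

*Here $\mu_p$ is Lebesgue measure if $m=\infty$. For finite $m$, it is the law of $(X_{1,a_1},\dots,X_{1,a_p})$, with $a_1,\dots,a_p$ independent and uniform on $\{1,\dots,m\}$.*

**Proof of Proposition 6.3.** Condition on the design. After division by $\sigma$, a cluster is a random element $V$ of $\mathbb R^m$ or $\mathbb L^2$, with $\|V\|\le R$, plus standard Gaussian noise of law $Q$. Put $\mu=\mathbb EV$. By Jensen's inequality, the density of the cluster with respect to $Q$ satisfies

$$L(y)=\mathbb E\,e^{\langle y,V\rangle-\|V\|^2/2}\ge e^{\langle y,\mu\rangle-R^2/2}.$$

Moreover,

$$\int e^{\langle y,u+u'-\mu\rangle-\|u\|^2/2-\|u'\|^2/2}\,dQ(y)=e^{\langle u-\mu,\,u'-\mu\rangle-\|\mu\|^2/2}.$$

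Expanding the last exponential yields

$$\int\frac{(L-L')^2}L\,dQ\le e^{R^2/2}\sum_p\frac1{p!}\big\|\mathbb E(V-\mu)^{\otimes p}-\mathbb E(V'-\mu)^{\otimes p}\big\|^2.$$

Let $d_q=\|\mathbb EV^{\otimes q}-\mathbb EV'^{\otimes q}\|$. By the binomial expansion and the Cauchy–Schwarz inequality, the squared norm above is at most $(1+R)^p\sum_q\binom pqR^{p-q}d_q^2$. Summing over $p$ gives the bound $C\sum_q(1+R)^qd_q^2/q!$. Finally, the average of $d_q^2$ over the design is at most $C^q\int|\Delta_q|^2d\mu_q$. ∎

Fix $f^\circ\in\mathcal F$ and put $r_k=|f_k^\circ|$ for $k\ne0$. Let $f\in\mathcal O(f^\circ)$ have coefficients $f_k=r_ke^{\mathrm i\varphi_k}$, where the $\varphi_k$, $k\geq1$, are independent uniform phases and $\varphi_{-k}=-\varphi_k$. Write $\mathbb E_\varphi$ for the average over these phases.

Let $K\ge4$ and $1\le\ell\le K/2$ be integers. For $w=1,\dots,\lceil K/\ell\rceil$, let $J_w$ be the union of the blocks $I_i$ with $K+(w-1)\ell<i\le K+w\ell$. Let $\theta_w$ be the odd function on $\mathbb Z$ with

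$$\theta_w(k)=\big(1-\operatorname{dist}(k,J_w)/\ell\big)_+,\qquad k\ge0.$$

Define $f^w$ and $g^w$ by $f_k^w=f_ke^{\mathrm i\theta_w(k)}$ and $g_k^w=g_ke^{-\mathrm i\theta_w(k)}$. Let $\chi_w^2$ be the divergence between the laws of one cluster under $(f^w,g)$ and $(f,g)$. When the $g^w$ are densities, let $\tilde\chi_w^2$ be the divergence for $(f^w,g^w)$ and $(f,g)$.

**Proposition 6.4.** *Under the assumptions of Theorem 5.3, for $\rho\in[0,1]$ with $\rho<\delta-\frac12$,*

$$\sum_w\mathbb E_\varphi\chi_w^2\le C\big(K^{-2s-2\delta}+K^{-4s-1}\ell^{-2\rho}\big),$$

$$\sum_w\mathbb E_\varphi\tilde\chi_w^2\le C\big(K^{-2s-2\delta}\ell^{-2}+K^{-4s-1}\ell^{-2\rho}\big).$$

**Proof of Proposition 6.4.** Let $\Theta(k)=(\theta_w(k))_w$. This map is odd and vanishes for $|k|\le K/2$. At most three of its coordinates are nonzero at any $k$, so

$$|\Theta(k)|\le2,\qquad |\Theta(k)-\Theta(k')|\le3|k-k'|/\ell.$$

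Put $r_0=1+|f_0|$ and $S=\sum_{k\in\mathbb Z}r_k$, so that $1\le S\le C$.

*Expansion in the phases.* Call a finite multiset $\kappa$ of nonzero integers *reduced* if it contains no pair $k,-k$. Let $q$ be its size and $j$ its sum. Let $h(\kappa)$ be $\prod_{k\in\kappa}r_k$ multiplied by the number of distinct orderings of $\kappa$.

Expand each factor in its Fourier series, then delete the zero frequencies and the opposite pairs. This gives

$$\prod_{a=1}^pf(z_a-u)=\sum_{\kappa:\,q\le p}c_\kappa(z)\,e^{\mathrm i\sum_{k\in\kappa}\varphi_k}\,e_{-j}(u),$$

where $c_\kappa(z)$ does not depend on the phases. A $p$-tuple that reduces to $\kappa$ contains an ordering of $\kappa$ at some $q$ positions. Hence $|c_\kappa(z)|\le\binom pqS^{p-q}h(\kappa)$.

Distinct reduced multisets give orthonormal functions of the phases. Let $\Delta_{p,w}$ be the difference in Proposition 6.3 for the $w$-th perturbation. Then, for every $z$,

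$$\sum_w\mathbb E_\varphi|\Delta_{p,w}(z)|^2\le C^p\sum_{q=1}^p\Sigma_q,\qquad \Sigma_q=\sum_{\kappa\text{ of size }q}h(\kappa)^2|G(\kappa)|^2|g_j|^2.\tag{6.2}$$

Here $G(\kappa)=\sum_{k\in\kappa}\Theta(k)$ for $\chi_w^2$, and $G(\kappa)=\sum_{k\in\kappa}\Theta(k)-\Theta(j)$ for $\tilde\chi_w^2$.

List the elements of $\kappa$ so that $|k_1|\ge|k_2|\ge\cdots$, with $k_a=0$ for $a>q$. Let $\kappa'$ be what remains after $k_1,k_2,k_3$. Then

$$h(\kappa)\le q^3r_{k_1}r_{k_2}r_{k_3}h(\kappa'),\qquad \sum_{\kappa'}h(\kappa')^2\le\Big(\sum_{\kappa'}h(\kappa')\Big)^2\le S^{2q}.$$

If $G(\kappa)\ne0$, then $|k_1|\ge K/(2q)$. We split $\Sigma_q$ into two parts, absorbing powers of $q$ into $C^q$.

*Terms with $|k_2|\le|k_1|/(2q)$.* Here $|j|\ge|k_1|/2$, so $|g_j|^2\le C^qK^{-2\delta}$.

For $\chi_w^2$ we use $|G|\le2q$. By (3.2), the sum of $r_{k_1}^2$ is at most $C^qK^{-2s}$. These terms therefore contribute at most $C^qK^{-2s-2\delta}$.

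For $\tilde\chi^2_w$ we use

$$|G|\le|\Theta(k_1)-\Theta(j)|+\sum_{a\ge2}|\Theta(k_a)|\le6q|k_2|/\ell.$$

Since $\sum k^2r_k^2\le C$, the contribution is at most $C^qK^{-2s-2\delta}\ell^{-2}$.

*Terms with $|k_2|>|k_1|/(2q)$.* Now $|k_1|,|k_2|\ge x$, where $x=K/(4q^2)$. By oddness,

$$|\Theta(k_1)+\Theta(k_2)|\le3|k_1+k_2|/\ell\le3(|j|+q|k_3|)/\ell.$$

For both definitions of $G$, it follows that

$$|G|\le Cq\min\Big(1,\frac{|j|+|k_3|}\ell\Big)\le Cq\,\ell^{-\rho}(1+|j|)^\rho(1+|k_3|)^\rho.$$

Fix $k_3$ and $\kappa'$, so that $j-k_1-k_2$ is constant. Since $2\delta-2\rho>1$, the inequality $2r_{k_1}^2r_{k_2}^2\le r_{k_1}^4+r_{k_2}^4$ and (3.2) give

$$\sum_{|k_1|,|k_2|\ge x}r_{k_1}^2r_{k_2}^2(1+|j|)^{2\rho-2\delta}\le C\sum_{|k|\ge x}r_k^4\le C^qK^{-4s-1}.$$

The sum of $(1+|k_3|)^{2\rho}r_{k_3}^2$ is bounded. These terms therefore contribute at most $C^qK^{-4s-1}\ell^{-2\rho}$.

We insert these bounds in (6.2) and apply Proposition 6.3, noting that $\sum_pC^p/p!<\infty$. ∎

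### 6.2 Proofs of the main results

For all three estimators, Parseval's identity gives

$$\mathbb E\|\hat f^{(d)}-f^{(d)}\|_2^2\le\frac Cn+C\sum_{i\geq 1}i^{2d}\,\mathbb E|\hat{\mathbf f}_i-\mathbf f_i|^2.\tag{6.3}$$

For $\hat f^P$ and $\hat f^R$, the blocks $i>n$ are negligible by (3.2). So is the event $\Omega^c$, because $\hat v_i$ and $\tau_i$ are bounded by a power of $n$.

**Proof of Theorem 5.1.**

*Directions.* Put

$$E_i=\Big(\frac{\hat A_{k,l}-A_{k,l}}{g_{k-l}v_iv_{i+1}}\Big)_{k\in I_{i+1},\,l\in I_i},\qquad \varepsilon_i=|E_i|,\qquad L_i=E_i\omega_i,\qquad\varepsilon_0=0.$$

When $\varepsilon_i$ and $\zeta$ are small, the matrix in (4.2) equals

$$v_iv_{i+1}\big(\omega_{i+1}\omega_i^*+E_i+O(\zeta)\big).$$

The expression in parentheses maps $\alpha(\omega_i+\beta)$, with $\omega_i^*\beta=0$, to $\alpha(\omega_{i+1}+L_i+O(\varepsilon_i|\beta|+\zeta))$. Hence Proposition 6.2 applies to $y_i=x_i/(v_1\prod_{l<i}v_lv_{l+1})$.

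The sum $\sum_i\omega_{i+1}^*L_i$ is a linear form in the errors $\hat A_{k,l}-A_{k,l}$, and each pair $(k,l)$ occurs once. Proposition 6.1 and (3.2) give

$$\mathbb E\Lambda\le\frac Cn\sum_{i<N}(v_iv_{i+1})^{-2}+\frac{CN^2}n\le\frac{CN^{4s+3}}n.$$

Since $|\operatorname{sgn}y-\omega|\le2\min(1,|y-\omega|)$ for a unit vector $\omega$, we obtain

$$\mathbb E|\operatorname{sgn}x_i-\omega_i|^2\le C\min(1,i^{4s+3}/n).\tag{6.4}$$

*Moduli.* On $\Omega$ we have $(\hat v_i-v_i)^2\le3\min(v_i^2,\lambda)$. Indeed, if $D_i<2\lambda$, then $\hat v_i=0$ and $v_i^2\le3\lambda$. Otherwise $v_i^2\ge\lambda$ and $(\hat v_i-v_i)^2\le|D_i-v_i^2|\le\lambda$.

Let $K=n^{1/(4s+3)}$. Then $\lambda K=(\ln n)^2K^{-2s-1/2}$, so

$$\sum_ii^{2d}\min(v_i^2,\lambda)\le\lambda K^{2d+1}+CK^{2d-2s}\le CK^{2d-2s}.$$

Finally, $|\hat{\mathbf f}_i-\mathbf f_i|\le|\hat v_i-v_i|+v_i|\operatorname{sgn}x_i-\omega_i|$. The theorem follows from (6.3), (6.4) and (3.3). ∎

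**Proof of Theorem 5.2.**

*(a)* By (6.3) and (3.2), it suffices to prove that $\sum_{i<K}\mathbb E|\hat{\mathbf f}_i-\mathbf f_i|^2\le CK^{-2s}$. For the linear estimator, this sum is at most $CK^{2\delta+1}/n\le CK^{-2s}$.

Consider now the middle regime, where $n\asymp\ell K^{4s+2}$ and $\ell\asymp K^{\delta-s-1/2}$. Fix a window $H\subset[N,2N)$. Put

$$\mathbf f_H=(\mathbf f_i)_{i\in H},\qquad V_H=|\mathbf f_H|^2,\qquad Q_H=\frac1n\sum_{i\in H}v_i^{-4}.$$

The starting matrix is $v_{i_0}^2(\omega_{i_0}\omega_{i_0}^*+E)$, and $\varepsilon_0=|E|$ satisfies $\mathbb E\varepsilon_0^2\le CQ_H$. If $\varepsilon_0$ is small, the index $l$ of the chosen column satisfies $|\omega_{i_0,l}|\ge b^{-1/2}-2\varepsilon_0$. Then $x_{i_0}=\alpha_0(\omega_{i_0}+O(\varepsilon_0))$, where $\alpha_0=v_{i_0}^2\bar\omega_{i_0,l}$. If $\varepsilon_0$ is not small, put $\alpha_0=1$.

Let $\vartheta=\operatorname{sgn}\alpha_0$. The argument for (6.4), applied to the vectors $x_i/\alpha_0$ with $\zeta=0$, gives

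$$\mathbb E|\operatorname{sgn}x_i-\vartheta\omega_i|^2\le C\min(1,Q_H),\qquad i\in H.$$

Using also $(|u|^{1/2}-v_i)^2\le|u-v_i^2|$ for the moduli, we get

$$\mathbb E|z_H-\vartheta\mathbf f_H|^2\le CV_H\min(1,Q_H)+C|H|n^{-1/2}.$$

The squared error of step 2 is the sum of two terms. The first is the squared distance from $\mathbf f_H$ to $\mathbb Cz_H$, which is at most $|z_H-\vartheta\mathbf f_H|^2$. The second is the squared noise in the direction $z_H$. By independence of the two halves and Proposition 6.1(i), its mean is at most $CN^{2\delta}/n$.

Sum over the windows of $[N,2N)$. Since $\min(1,Q)^2\le Q$ and $V_H^2\le\ell\sum_{i\in H}v_i^4$, (3.2) gives

$$\sum_HV_H\min(1,Q_H)\le\Big(\ell\sum_{i\ge N}v_i^4\Big)^{1/2}\Big(\frac1n\sum_{i<2N}v_i^{-4}\Big)^{1/2}\le CN\sqrt{\ell/n}.$$

There are $\max(1,N/\ell)\le K/\ell$ such windows. Summing over the dyadic $N<K$, we conclude that

$$\sum_{i<K}\mathbb E|\hat{\mathbf f}_i-\mathbf f_i|^2\le CK\sqrt{\ell/n}+\frac{CK^{2\delta+1}}{\ell n}\le CK^{-2s}.$$

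*(b)* By (4.1), $A_{l,l-k}=f_lf_{k-l}g_k$. For $k\in I_{i+1}$ and $l\in I_i$, put

$$E_{k,l}=\frac{\hat A_{l,l-k}-A_{l,l-k}}{f_{k-l}g_kv_i},\qquad E_k'=\frac{\hat B_k-B_k}{g_kv_{i+1}}.$$

Let $\varepsilon_i=|E|+|E'|$, $\varepsilon_0=0$ and $y_i=x_i/v_i$. Suppose that $y_i=\alpha(\omega_i+\beta)$ with $\omega_i^*\beta=0$, and that $|\beta|,\varepsilon_i,\zeta$ are small. Then (4.3) gives

$$\hat g_k=\frac{g_k}\alpha\Big(1+\sum_{l}E_{k,l}\bar\omega_{i,l}+O(\varepsilon_i^2+|\beta|^2+\zeta)\Big).$$

Since $\hat B_k=g_kv_{i+1}(\omega_{i+1,k}+E_k')$, condition (6.1) holds with

$$L_{i,k}=E_k'-\omega_{i+1,k}\sum_lE_{k,l}\bar\omega_{i,l}.$$

As before, $\sum_i\omega_{i+1}^*L_i$ is a linear form in distinct errors. Proposition 6.1, (2.2) and (3.2) give

$$\mathbb E\Lambda\le\frac{CN^{2\delta}}n\sum_{i\le N}v_i^{-2}+\frac{CN^2}n\le\frac{CN^{2s+2\delta+2}}n.$$

On $\Omega$, (2.2) implies $\tau_i\le Cv_i$ and $(v_i-\tau_i)_+\le\min(v_i,Ci^\delta\lambda)$. Projection on a ball is a contraction, so

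$$|\hat{\mathbf f}_i-\mathbf f_i|^2\le Cv_i^2\min(1,|y_i-\omega_i|^2)+C\min(v_i^2,i^{2\delta}\lambda^2).$$

Let $K=n^{1/(2s+2\delta+2)}$. By Proposition 6.2 and (3.3), the first term contributes at most $CK^{2d-2s}$ to (6.3). The second contributes at most $C\lambda^2K^{2d+2\delta+1}+CK^{2d-2s}$. This is of the same order, since $\lambda^2K^{2\delta+1}=(\ln n)^4K^{-2s-1}$. ∎

**Proof of Theorem 5.3.** Let $\hat f_k$ be the $k$-th Fourier coefficient of $T$ divided by $(2\mathrm i\pi k)^d$. Put

$$\mathcal R_w(f,g)=\mathbb E_{f,g}\sum_{k\in J_w}|\hat f_k-f_k|^2.$$

The MISE is at least $K^{2d}\sum_w\mathcal R_w(f,g)$. On $J_w$ we have $f_k^w=e^{\mathrm i}f_k$. Hence, if $\mathrm{TV}$ is the total variation distance between the two laws of the whole sample,

$$\mathcal R_w(f,g)+\mathcal R_w(f^w,g)\ge\tfrac12|1-e^{\mathrm i}|^2(1-\mathrm{TV})\sum_{k\in J_w}r_k^2.$$

Pinsker's inequality gives $\mathrm{TV}^2\le n\chi_w^2/2$. Also, $f^w$ and $f$ have the same distribution under $\mathbb E_\varphi$. Therefore

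$$n\,\mathbb E_\varphi\chi_w^2\le\tfrac12\quad\Longrightarrow\quad\mathbb E_\varphi\mathcal R_w(f,g)\ge c\sum_{k\in J_w}r_k^2.\tag{6.5}$$

*(a)* Let $\gamma=\min\{1,(\delta-s-\frac12)_+\}$ and $\ell=\lceil K^\gamma/4\rceil$. If $\gamma=0$, then $\ell=1$ and we take $\rho=0$. Otherwise $\delta>3/2$ and we take $\rho=1$. By Proposition 6.4, the average of $n\mathbb E_\varphi\chi_w^2$ over $w$ is at most

$$Cn\big(\ell K^{-2s-2\delta-1}+\ell^{-1}K^{-4s-2}\big)\le CnK^{-\nu_0}.$$

Take $K=\lceil C_1n^{1/\nu_0}\rceil$, with $C_1$ so large that this average is at most $1/4$. Then (6.5) applies to at least half of the $J_w$. These contain at least $K/2$ blocks, all of index at most $3K$. By (3.4), the MISE averaged over the phases is at least $cK^{2d-2s}$.

*(b)* Take $\ell=\lceil K/4\rceil$. Each $g^w$ is real, has integral one and satisfies $g_1^w=g_1$. Moreover $\|g^w-g\|_\infty\le\sum_{|k|>K/2}|g_k|\to0$, so $g^w$ is a density for large $K$.

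Let $\rho=\min\{1,(\delta+\frac12-s)_+\}$. Since $s>1$, we have $\rho<\delta-\frac12$. Also $4s+1+2\rho\ge\nu_1$. Proposition 6.4 gives $\mathbb E_\varphi\tilde\chi_1^2\le CK^{-\nu_1}$.

Take $K=\lceil C_1n^{1/\nu_1}\rceil$ with $C_1$ large, and let $g'$ be $g^w$ for $w=1$. The argument for (6.5), together with (3.4), yields

$$\mathbb E_\varphi\mathcal R_1(f,g)+\mathbb E_\varphi\mathcal R_1(f,g')\ge cK^{-2s}.$$

This proves (b). ∎

**Proof of Theorem 5.4.** Let $S\ge1$ bound the functions of $\mathcal F$, and let $F_{p,j}(f)$ be the $j$-th Fourier coefficient of the power $(f/S)^p$. Then $|F_{p,j}|\le1$. For $m=1$, Proposition 6.3 gives

$$\chi^2\le\sum_{p\ge1}\frac{C^p}{p!}\sum_j|g_j|^2\,|F_{p,j}(f)-F_{p,j}(f')|^2.$$

Take $J=\lceil C_1\ln n\rceil$ with $C_1$ large. The terms with $p>J$ or $|j|>J$ add up to at most $n^{-2}$. The vector $(F_{p,j})_{p\le J,\,|j|\le J}$ lies in a cube that can be cut into $\exp(C(\ln n)^3)$ cells of side $1/n$. Two functions in the same cell satisfy $\chi^2\le Cn^{-2}$.

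Now change the signs of the blocks $\mathbf f_i^\circ$, $K<i\le2K$. The Varshamov–Gilbert lemma [18] provides $2^{K/8}$ sign patterns, any two of which differ in at least $K/8$ places. If $K=\lceil C_2(\ln n)^3\rceil$ with $C_2$ large, two of the resulting functions fall in the same cell.

The total variation distance between their samples tends to zero. By (3.4), the squared distance between their $d$-th derivatives is at least $cK^{2d-2s}$. The two-point inequality used above completes the proof. ∎

**Proof of Corollary 5.5.** Absorbing a translation into $W$, we may assume that $f=f^\flat$ for the upper bound. In the definition of $\hat f^P$, replace $\hat B_k$ by $\hat A_{k,k}$ for $k\ge1$. For $k>l$, replace $\hat A_{k,l}$ by

$$\frac1n\sum_tU^{(1)}_{t,k}\,\overline{U^{(2)}_{t,l}}\;\overline{U^{(3)}_{t,k-l}}.$$

Whatever the law of $W$, the new statistics have expectations $f_k\bar f_k$ and $f_k\bar f_l\bar f_{k-l}$. These are the expressions (4.1), with $g_k$ replaced by $\bar f_k$ for $k\ge1$. This sequence satisfies (2.1), and the proof of Proposition 6.1 covers triple products. The proof of Theorem 5.1 then applies unchanged.

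For the lower bound, $f$ and $f^w$ have the same coefficient of index 1, so the same translation normalizes both. The proof of Theorem 5.3(a), with $\delta=s+\frac32$, therefore applies to the target $f^\flat$. ∎
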